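\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{A Sharp Memory Threshold for Zero-Sum Semi-Markov Games without a Lower Bound on the Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-sum semi-Markov games with state-action-dependent discount factors have optimal stationary strategies under standard conditions, provided that the discount factors have a positive lower bound. This paper determines how much memory is needed when that bound is removed. The state space is Polish, strategies are Borel measurable, and one strategy must serve all initial states. A player knows the current state and the number $n$ of the decision epoch, and has $m_n$ memory states at that epoch. First, under a continuity-compactness condition and a weight condition that bounds the total absolute payoff, we give an algorithm that plays $\varepsilon$-optimally in the weighted norm whenever $\sum_n1/m_n<\infty$. Next, we construct a game with finite state-dependent action sets, deterministic transitions, unit sojourn times and bounded payoffs which shows that this condition is necessary. If $\sum_n1/m_n=\infty$, then every such strategy of the maximizer can be held arbitrarily close to $0$ from suitable states of value $e^{-1}$, even if the memory is private and randomly updated. Thus order $n\log^2n$ memory states suffice, while order $n\log n$ do not. Moreover, for countable state and action spaces and nonnegative payoffs, the maximizer faces the same threshold already at a single initial state. Finally, bounded memory remains insufficient on Polish spaces when each player has at most two actions.
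\end{abstract}

\noindent\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor, $\varepsilon$-optimal strategy, memory lower bound, Galvin--Prikry theorem.

\section{Introduction}\label{sec1}

Stochastic games describe competition between decision-makers whose actions move a common state. A basic question about such a game is how much of the past a player has to remember in order to play well. For discounted zero-sum games, the standard answer since \cite{Shapley1953} is that the current state is enough.

The work related to this paper falls into three groups. The first group concerns discounted \emph{semi-Markov games} (SMGs), in which the time between two decisions has a general distribution. \cite{Lal1992} treat countable state spaces and bounded payoffs, and \cite{Luque2002} treats Borel spaces and unbounded payoffs. \cite{Yu2021} let the discount factor $\alpha(x,a,b)$ depend on the state and on both actions. They assume regular sojourn times, a lower bound $\alpha\ge\alpha_0>0$, a drift condition and a continuity-compactness condition, and they prove that each player has a stationary strategy that is optimal from every initial state. The recent work of \cite{Feng2026} on games with stopping also keeps a uniform bound on the discounting. All of these results rest on a contraction property of the Shapley operator.

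The second group concerns games \emph{without contraction}. When the discount factors can be summable along a play, an SMG behaves like a recursive game in the sense of \cite{Everett1957}. \cite{Maitra1993} establish the value of a related class of Borel games with limsup payoff. In such models, there may be no stationary strategy that is nearly optimal from all initial states. \cite{Ornstein1969} shows this for one player and uncountably many states, and \cite{Blackwell1988} give a Borel example. \cite{Nowak1991} show it for two players and countably many states.

The third group studies the \emph{amount of memory} that good strategies need. The closest work to ours is that of \cite{Kiefer2022} on reachability games with countably many states. They prove that if the action sets are finite, then one bit of memory lets the maximizer play $\varepsilon$-optimally from all states. If the minimizer may have infinitely many actions, then they show that a step counter together with any finite private memory can be useless. For finite games with long-run average payoff, \cite{Hansen2025} let the memory grow with time and show that $O(\log n)$ public memory states suffice for the first $n$ stages.

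These results do not say what remains of the theorem of \cite{Yu2021} when the bound $\alpha_0$ is dropped. In view of the one-bit theorem, one might expect a small fixed memory to replace stationarity, at least for finite action sets. In this paper, we show that this is false on Polish state spaces, and we find the exact requirement. Suppose that a player has $m_n$ memory states at the $n$th decision epoch, in addition to the current state and the number $n$. As in \cite{Yu2021}, strategies are Borel measurable and must be good from all initial states. Then $\varepsilon$-optimal strategies exist for every $\varepsilon>0$ in every game satisfying Assumptions~\ref{ass1} and~\ref{ass2} below if and only if
\begin{equation}\label{eq:threshold}
\sum_{n=0}^{\infty}\frac1{m_n}<\infty .
\end{equation}
Assumption~\ref{ass1} bounds the total absolute payoff by a weight function, and Assumption~\ref{ass2} is a continuity-compactness condition. Both follow from the hypotheses of \cite{Yu2021}.

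Our contributions are the following. (1) We construct one game, with finite action sets of unbounded size, in which the maximizer can guarantee no positive fraction of the value uniformly in the initial state when \eqref{eq:threshold} fails (Theorem~\ref{thm2}). Among the hypotheses of \cite{Yu2021}, it lacks only the bound $\alpha_0$. Two variants show that the regularity condition and the strictness of the drift condition cannot be dropped either. A third variant has at most two actions per player and defeats every bounded memory, so the one-bit theorem does not extend to Borel strategies on Polish spaces. (2) We give a matching algorithm, which stores one rounded number and is $\varepsilon$-optimal whenever \eqref{eq:threshold} holds (Theorem~\ref{thm1}). (3) For countable state and action spaces and nonnegative payoffs, we show under Assumption~\ref{ass1} that \eqref{eq:threshold} is the threshold for the maximizer even at a single initial state (Theorem~\ref{thm3}). This sharpens the finite-memory lower bound of \cite{Kiefer2022} to an exact growth condition. We are not aware of an earlier lower bound on the growth rate of memory in either setting.

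Several ideas are taken from elsewhere. The use of a promised payoff as a state variable appears in \cite{Abreu1990} and \cite{Martin1998}. Alternating between preserving the value and making progress is classical for recursive games; see, for instance, \cite{Li2016}. The averaging weights in Lemma~\ref{lem3} resemble those of \cite{Halpern1967}. Ramsey's theorem is used by \cite{Naor1995} to make an algorithm insensitive to numerical labels, and the Galvin--Prikry theorem is used by \cite{Kechris1999} to rule out finite Borel colorings of the shift graph.

The paper proceeds as follows. Section~\ref{sec2} describes the model and the strategies with limited memory. Section~\ref{sec3} states the assumptions and analyzes the Shapley operator. Section~\ref{sec4} presents the algorithm and proves that \eqref{eq:threshold} is sufficient. Section~\ref{sec5} gives the examples and proves that it is necessary. Section~\ref{sec6} concludes with some open questions.

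\section{Two-Person Zero-Sum Semi-Markov Game Model}\label{sec2}

\noindent Notation: We write $\N=\{0,1,2,\dots\}$. For a Borel subset $E$ of a Polish space, $\PP(E)$ is the space of probability measures on $E$ with the weak topology. The indicator of an event is denoted by $\I$.

We use the model
$$\{X,A,B,(A(x),B(x),x\in X),Q(dt,dy|x,a,b),\alpha(x,a,b),r(x,a,b)\}$$
of \cite{Yu2021}, which has the following components.

\noindent$\bullet$ The state space $X$ and the action spaces $A$ and $B$ are Polish.

\noindent$\bullet$ $A(x)\subseteq A$ and $B(x)\subseteq B$ are the nonempty sets of actions available at $x$ to the maximizer P1 and the minimizer P2. Their graphs are Borel, and $K:=\{(x,a,b):a\in A(x),\,b\in B(x)\}$.

\noindent$\bullet$ $Q$ is a Borel stochastic kernel on $(0,\infty)\times X$ given $K$. It is the joint law of the sojourn time and the next state. The sojourn time has distribution function $H(\cdot|x,a,b)$.

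\noindent$\bullet$ The discount factor $\alpha:K\to(0,\infty)$ and the payoff rate $r:K\to\mathbb R$ are Borel functions.

At epoch $n$, which occurs at time $t_n$, both players see the history
$$h_n=(t_0,x_0,a_0,b_0,\dots,t_n,x_n),\qquad t_0=0,$$
and choose $a_n$ and $b_n$ simultaneously. The pair $(t_{n+1}-t_n,x_{n+1})$ is then drawn from $Q(\cdot|x_n,a_n,b_n)$.

\begin{definition}\label{def1}
A \emph{strategy} for P1 is a sequence $\pi^1=(\pi^1_n)$ of Borel stochastic kernels with $\pi^1_n(A(x_n)|h_n)=1$. A \emph{decision rule} for P1 is a Borel stochastic kernel $\varphi$ on $A$ given $X$ with $\varphi(A(x)|x)=1$. The notions for P2 are analogous, and $\Pi_1,\Pi_2$ denote the two sets of strategies.
\end{definition}

\begin{definition}\label{def2}
Let $m=(m_n)_{n\ge0}$ be a sequence of positive integers.

(1) A \emph{strategy with memory $m$} consists of decision rules $\varphi_{n,i}$, $1\le i\le m_n$, and memory states $I_n\in\{1,\dots,m_n\}$ that are not shown to the opponent. The state $I_0$ is drawn from a Borel kernel given $x_0$. The state $I_{n+1}$ is drawn from a Borel kernel given $(n,I_n,x_n,a_n,b_n,t_{n+1}-t_n,x_{n+1})$. The action at epoch $n$ is drawn from $\varphi_{n,I_n}(\cdot|x_n)$. As usual, we identify this device with the strategy obtained by averaging over the conditional law of $I_n$ given $h_n$.

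(2) A strategy $\pi$ has \emph{width $m$} if there are decision rules $\varphi_{n,i}$, $1\le i\le m_n$, such that for every $h_n$ the measure $\pi_n(\cdot|h_n)$ is a convex combination of $\varphi_{n,1}(\cdot|x_n),\dots,\varphi_{n,m_n}(\cdot|x_n)$.
\end{definition}

\begin{remark}
The case $m_n\equiv1$ gives the randomized Markov strategies, which include the stationary ones. Every strategy with memory $m$ has width $m$. Width is more permissive, since the weights of the combination may depend on the entire history. Our upper bounds use deterministic memory updates, and the matching lower bounds hold for all strategies of width $m$.
\end{remark}

An initial state $x$ and a pair $(\pi^1,\pi^2)$ determine a process $(T_n,X_n,A_n,B_n)$, with expectation operator $\E_x^{\pi^1,\pi^2}$. Put $(X(t),A(t),B(t)):=(X_n,A_n,B_n)$ for $T_n\le t<T_{n+1}$, and $T_\infty:=\lim_nT_n$.

\begin{definition}\label{def3}
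The \emph{expected discounted payoff} is
\begin{equation}\label{eq:payoff}
V(x,\pi^1,\pi^2):=\E_x^{\pi^1,\pi^2}\Big[\int_0^{T_\infty}e^{-\int_0^t\alpha(X(s),A(s),B(s))ds}\,r(X(t),A(t),B(t))\,dt\Big].
\end{equation}
The lower and upper values are $\underline V(x):=\sup_{\pi^1}\inf_{\pi^2}V(x,\pi^1,\pi^2)$ and $\overline V(x):=\inf_{\pi^2}\sup_{\pi^1}V(x,\pi^1,\pi^2)$. When they agree, we call them the \emph{value} $V^*(x)$.
\end{definition}

\begin{definition}\label{def4}
Let $\omega:X\to[1,\infty)$ be a weight function. A strategy $\pi^1$ is \emph{$\varepsilon$-optimal} for P1 if
$$V(x,\pi^1,\pi^2)\ge V^*(x)-\varepsilon\omega(x),\qquad\forall x\in X,\ \pi^2\in\Pi_2 .$$
The definition for P2 is symmetric. A $0$-optimal strategy is called \emph{optimal}.
\end{definition}

\section{Optimality Analysis}\label{sec3}

In this section, we state the assumptions and construct the functions on which the algorithm operates. Given a Borel function $\omega:X\to[1,\infty)$, define on $K$
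\begin{align*}
\bar r(x,a,b)&:=\frac{r(x,a,b)}{\omega(x)}\int_0^\infty e^{-\alpha(x,a,b)t}\big(1-H(t|x,a,b)\big)dt,\\
\bar Q(dt,dy|x,a,b)&:=e^{-\alpha(x,a,b)t}\,\frac{\omega(y)}{\omega(x)}\,Q(dt,dy|x,a,b),
\end{align*}
and let $\bar q(dy|x,a,b)$ be the marginal of $\bar Q$ on $X$.

\begin{assumption}\label{ass1}
There is a Borel function $\omega:X\to[1,\infty)$ such that
$$|\bar r(x,a,b)|+\bar q(X|x,a,b)\le1,\qquad\forall(x,a,b)\in K.$$
\end{assumption}

\begin{assumption}\label{ass2}
For each $x\in X$:

(a) $A(x)$ and $B(x)$ are compact;

(b) $\bar r(x,a,b)$ is upper semi-continuous in $a$ and lower semi-continuous in $b$;

(c) for each bounded Borel function $u$, the integral $\int u(y)\bar q(dy|x,a,b)$ is separately continuous in $a$ and in $b$.
\end{assumption}

\begin{remark}\label{re2}
(1) The conditions of \cite{Yu2021} are regularity, $H(\theta|\cdot)\le1-\delta$ for some $\theta,\delta>0$; the bounds $\alpha\ge\alpha_0>0$ and $|r|\le M\omega$; and the drift inequality
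$$\int_X\omega(y)Q((0,t],dy|x,a,b)\le\eta\,\omega(x)H(t|x,a,b)$$
with $\eta\gamma<1$, where $\gamma<1$ is an upper bound for $\int e^{-\alpha t}H(dt|\cdot)$. They give $|\bar r|\le M/\alpha_0$ and $\bar q(X|\cdot)\le\eta\gamma$. Hence Assumption~\ref{ass1} holds after $\omega$ is multiplied by a large constant. Assumption~\ref{ass2} is the consequence of their continuity-compactness condition that is needed to solve the one-stage games.

(2) Assumption~\ref{ass1} holds with $\omega\equiv1$ whenever $|r|\le\alpha$, however small $\alpha$ may be. Indeed, $\alpha\int_0^\infty e^{-\alpha t}(1-H(t))dt+\int_0^\infty e^{-\alpha t}H(dt)=1$.
\end{remark}

Fix $x,\pi^1,\pi^2$. Let $\bar\PP$ and $\bar\E$ refer to the process that moves according to $\bar Q$ and is killed with the missing probability $1-\bar q(X|\cdot)$. Let $\sigma\in\{1,2,\dots,\infty\}$ be the number of epochs played before it is killed, and write $\bar r_n:=\bar r(X_n,A_n,B_n)$.

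\begin{lem}\label{lem1}
Under Assumption~\ref{ass1}, the expectation \eqref{eq:payoff} converges absolutely, and
$$V(x,\pi^1,\pi^2)=\omega(x)\,\bar\E\sum_{n<\sigma}\bar r_n,\qquad\bar\E\sum_{n<\sigma}|\bar r_n|\le1.$$
\end{lem}

\begin{proof}
Let $D_n:=\exp\big(-\int_0^{T_n}\alpha(X(s),A(s),B(s))ds\big)$. The product of the densities of $\bar Q$ with respect to $Q$ over the first $n$ transitions is $D_n\omega(X_n)/\omega(x)$. Therefore
$$\E_x^{\pi^1,\pi^2}[D_n\omega(X_n)F]=\omega(x)\,\bar\E[F\,\I_{\{n<\sigma\}}]$$
for every bounded Borel function $F$ of $(h_n,a_n,b_n)$. Given $(h_n,a_n,b_n)$, the payoff collected on $[T_n,T_{n+1})$ has mean $D_n\omega(X_n)\bar r_n$, and the same holds with absolute values. Assumption~\ref{ass1} gives $\bar\E[|\bar r_n|\I_{\{n<\sigma\}}]\le\bar\PP(\sigma=n+1)$. Summing over $n$ proves the lemma.
\end{proof}

Let $\mathcal U$ be the set of Borel functions $u:X\to[-1,1]$. For $u\in\mathcal U$, put
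$$G(u,x,a,b):=\bar r(x,a,b)+\int_Xu(y)\,\bar q(dy|x,a,b)\in[-1,1],$$
and extend $G$ to mixed actions by integration. The normalized Shapley operator is
$$Tu(x):=\sup_{\mu\in\PP(A(x))}\ \inf_{\lambda\in\PP(B(x))}G(u,x,\mu,\lambda).$$
It is monotone, but it need not be a contraction.

\begin{lem}\label{lem2}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $u\in\mathcal U$.

(a) $Tu\in\mathcal U$, the supremum and the infimum can be interchanged, and both players have decision rules that are optimal in the one-stage games $G(u,x,\cdot,\cdot)$.

(b) If $u_n\in\mathcal U$ converge monotonically to $u$, then $Tu_n\to Tu$ pointwise.

(c) For $\beta\in[0,1]$, we have $T(\beta u-(1-\beta))\ge\beta Tu-(1-\beta)$ and $T(\beta u+(1-\beta))\le\beta Tu+(1-\beta)$.
\end{lem}

\begin{proof}
(a) We use the measurable minimax theorem \citep{Fan1953,Nowak1985}. It states that if the action sets are compact with Borel graphs, and a bounded Borel function on $K$ is upper semi-continuous in $a$ and lower semi-continuous in $b$, then its mixed extension has a Borel value and both players have Borel optimal selections. It applies to $G(u,\cdot,\cdot,\cdot)$.

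(b) Let $u_n\uparrow u$. The functions $\lambda\mapsto\sup_aG(u_n,x,a,\lambda)$ are lower semi-continuous on the compact set $\PP(B(x))$, and they increase to $\sup_aG(u,x,a,\lambda)$. Hence their minima $Tu_n(x)$ increase to $Tu(x)$. The decreasing case is symmetric.

(c) This follows because $G$ is affine in $u$, $G(-1,\cdot)\ge-1$ and $G(1,\cdot)\le1$.
\end{proof}

Without contraction, a player who always preserves the value may never collect it. The following notion measures progress.

\begin{definition}\label{def5}
A \emph{scale} is a family $(u_\xi)$ in $\mathcal U$, indexed by a nonempty countable well-ordered set, together with an index $\xi'\le\xi$ for each $\xi$, such that

(i) $u_\xi\le Tu_{\xi'}$;

(ii) if $\xi'=\xi$, then $u_\xi\le\max\{0,\sup_{\zeta<\xi}u_\zeta\}$, where $\sup\emptyset=-\infty$.
\end{definition}

The supremum $W:=\sup_\xi u_\xi$ of a scale belongs to $\mathcal U$, and (i) gives $W\le TW$. We obtain a scale by restarting value iteration. Set $L_0=U_0=0$, and for $j\ge0$ define
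\begin{equation}\label{eq:restart}
\ell_j:=\frac{jU_j-1}{j+1},\quad w_j:=\frac{jL_j+1}{j+1},\quad L_{j+1}:=\lim_{n\to\infty}T^n\ell_j,\quad U_{j+1}:=\lim_{n\to\infty}T^nw_j.
\end{equation}

\begin{lem}\label{lem3}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the limits in \eqref{eq:restart} exist. The family $(T^n\ell_j)_{j,n\ge0}$, ordered lexicographically by $(j,n)$, is a scale with supremum $\sup_{j\ge1}L_j$. Moreover,
$$\sup_{j\ge1}L_j\ge\inf_{j\ge1}U_j .$$
\end{lem}

\begin{proof}
Suppose that $j=0$, or that $L_j$ and $U_j$ are fixed points of $T$. Lemma~\ref{lem2}(c) gives $T\ell_j\ge\ell_j$ and $Tw_j\le w_j$. Thus $T^n\ell_j$ increases and $T^nw_j$ decreases, and by Lemma~\ref{lem2}(b) both limits are fixed points. By induction, \eqref{eq:restart} is well defined.

Put $(j,n)':=(j,n-1)$ for $n\ge1$ and $(j,0)':=(j,0)$. Then condition (i) holds. For $j\ge1$, the inequality $U_j\le w_{j-1}$ reads $jU_j-1\le(j-1)L_{j-1}$, so that
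$$\ell_j\le\frac{j-1}{j+1}\,L_{j-1}.$$
Hence $\ell_0,\ell_1\le0$, and for $j\ge2$ we have $\ell_j\le\max\{0,L_{j-1}\}$ with $L_{j-1}=\sup_nT^n\ell_{j-2}$. This is condition (ii). Finally, $L_{j+1}\ge\ell_j\ge U_j-2/(j+1)$, and we let $j\to\infty$.
\end{proof}

\section{Algorithm}\label{sec4}

In this section, we turn a scale into a strategy. P1 stores one number, the normalized payoff that P1 promises to obtain from now on. At each epoch, P1 uses the first function of the scale that exceeds the promise. The next promise is rounded down to a grid, and \eqref{eq:threshold} makes the rounding errors summable.

We suppose that Assumption~\ref{ass1} holds, and that either Assumption~\ref{ass2} holds or $X,A,B$ are countable. In both cases, for each $u\in\mathcal U$ and $\delta>0$ we can fix a decision rule $f[u,\delta]$ such that
\begin{equation}\label{eq:select}
G\big(u,x,f[u,\delta](\cdot|x),\lambda\big)\ge Tu(x)-\delta,\qquad\forall x\in X,\ \lambda\in\PP(B(x)).
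\end{equation}

Let $m$ satisfy \eqref{eq:threshold} and let $\varepsilon>0$. Choose $N\ge1$ such that $m_n\ge2$ for $n\ge N$ and $\sum_{n\ge N}\Delta_n\le\varepsilon/2$, where $\Delta_n:=2/(m_n-1)$. Put $\Delta_n:=0$ for $n<N$, and $\delta_n:=\varepsilon2^{-n-2}$ for all $n$. For $n\ge N$, the grid
$$P_n:=\{-1-\Delta_n,\ -1,\ -1+\Delta_n,\ \dots,\ 1-\Delta_n\}$$
has $m_n$ points. For $v\in[-1,1]$, let $[v]_n$ be the largest point of $P_n$ that is strictly smaller than $v$. Then $v-\Delta_n\le[v]_n<v$.

\begin{algorithm}[!h]
\caption{Playing with a rounded promise}\label{algo1}
\textbf{Parameters:} a scale $(u_\xi)$ with supremum $W$; $N$, $\delta_n$ and $P_n$ as above\\
\For{$n=0,\dots,N-1$}{draw the action from $f[W,\delta_n](\cdot|x_n)$}
store $p_N\gets[W(x_N)]_N$\\
\For{$n=N,N+1,\dots$}{
$\xi_n\gets\min\{\xi:u_\xi(x_n)>p_n\}$\\
draw the action from $f[u_{\xi_n'},\delta_n](\cdot|x_n)$\\
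observe $x_{n+1}$ and replace $p_n$ by $p_{n+1}\gets[u_{\xi_n'}(x_{n+1})]_{n+1}$
}
\end{algorithm}

\begin{lem}\label{lem4}
Algorithm~\ref{algo1} defines a strategy $\pi^1$ with memory $m$ and deterministic updates, and
$$V(x,\pi^1,\pi^2)\ge(W(x)-\varepsilon)\,\omega(x),\qquad\forall x\in X,\ \pi^2\in\Pi_2.$$
\end{lem}

\begin{proof}
We have $p_N<W(x_N)$ and $p_{n+1}<u_{\xi'_n}(x_{n+1})$. Hence every $\xi_n$ is well defined, and
\begin{equation}\label{eq:rank}
\xi_{n+1}\le\xi_n'\le\xi_n .
\end{equation}
The index $\xi_n$ is a Borel function of $(x_n,p_n)$ with countably many values; on the unreachable pairs with $p_n\ge W(x_n)$, we let it be the first index. Thus only $p_n\in P_n$ is stored, and $\pi^1$ has memory $m$.

Consider any infinite sequence of states. By \eqref{eq:rank} and well-ordering, $\xi_n$ is eventually constant, and then $\xi_n'=\xi_n$. For such $n$, condition (ii) and the minimality of $\xi_n$ give
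$$p_n<u_{\xi_n}(x_n)\le\max\Big\{0,\sup_{\zeta<\xi_n}u_\zeta(x_n)\Big\}\le\max\{0,p_n\}.$$
Therefore $p_n<0$ for all large $n$, and consequently
\begin{equation}\label{eq:tail}
\bar\PP(n<\sigma,\ p_n>0)\to0 .
\end{equation}

For $n<N$ put $p_n:=W(x_n)$ and $v_n:=W$, and for $n\ge N$ put $v_n:=u_{\xi'_n}$. For every $n$ we then have $Tv_n(x_n)\ge p_n$ and $p_{n+1}\ge v_n(x_{n+1})-\Delta_{n+1}$. By \eqref{eq:select}, on $\{n<\sigma\}$,
$$\bar\E\big[\bar r_n+p_{n+1}\I_{\{n+1<\sigma\}}\,\big|\,h_n\big]\ge p_n-\delta_n-\Delta_{n+1}.$$
Taking expectations, summing, and using $p_n\le1$, we obtain
$$\bar\E\sum_{k<\min\{n,\sigma\}}\bar r_k\ge W(x)-\varepsilon-\bar\PP(n<\sigma,\ p_n>0).$$
Now let $n\to\infty$ and apply \eqref{eq:tail} and Lemma~\ref{lem1}.
\end{proof}

\begin{thm}\label{thm1}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold and that $\sum_n1/m_n<\infty$. Then the game has a value, and for every $\varepsilon>0$ each player has an $\varepsilon$-optimal strategy with memory $m$ and deterministic updates.
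\end{thm}

\begin{proof}
Let $W:=\sup_{j\ge1}L_j$ and $W':=\inf_{j\ge1}U_j$. By Lemmas~\ref{lem3} and~\ref{lem4}, P1 guarantees at least $(W-\varepsilon)\omega$ with memory $m$. Exchange the players and replace $r$ by $-r$. By Lemma~\ref{lem2}(a), the Shapley operator becomes $u\mapsto-T(-u)$, so $L_j$ becomes $-U_j$. Hence P2 holds the payoff to at most $(W'+\varepsilon)\omega$ with memory $m$. Since $\varepsilon$ is arbitrary, $\omega W\le\underline V\le\overline V\le\omega W'$. Lemma~\ref{lem3} gives $W\ge W'$, so the four functions coincide and the two strategies are $\varepsilon$-optimal.
\end{proof}

\section{Examples and Lower Bounds}\label{sec5}

In this section, we show that the memory condition of Theorem~\ref{thm1} cannot be weakened. The main example can be read as an investment problem. An investor (P1) selects a contract from a list of prices and maturities. A market-maker (P2) collects part of the price and posts a new list. The new list contains the selected maturity at the outstanding price, but it does not show which contract was selected. All payments are made through the discount factor.

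\begin{example}\label{ex1}
The \emph{prices} of level $n\in\N$ form the set $C_n:=\{j4^{-n}:1\le j\le4^n\}$. A state of level $n$ is a triple $(n,d,z)$, where $z=(z_0,z_1,\dots)$ is a strictly increasing sequence in $\N$ and $d:C_n\to\{0,\dots,z_0\}$. We call $d$ the \emph{list}, and $d(c)$ the \emph{maturity} at price $c$. There is one further state $*$, which is absorbing and has one action for each player, with $\alpha=r=1$. At all other states $r=0$. Every sojourn time equals $1$.

At $x=(n,d,z)$, let $A(x):=C_n$. A \emph{reply} to $c\in C_n$ is a pair $(c',d')$ such that
$$c'\in C_{n+1},\qquad c'<c,\qquad d':C_{n+1}\to\{0,\dots,z_1\},\qquad d'(c')=d(c).$$
There are finitely many replies, and one is given by $c'=4^{-n-1}$ and a constant list. Let $B(x)$ be the set of maps $b$ that assign a reply $b(c)$ to every $c\in C_n$. If the actions are $c$ and $b$, with $b(c)=(c',d')$, then
$$
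\begin{array}{lll}
\alpha=c, & \text{the next state is }*, & \text{if }d(c)\le n,\\[1mm]
\alpha=c-c', & \text{the next state is }(n+1,d',(z_1,z_2,\dots)), & \text{if }d(c)>n.
\end{array}
$$
The sequence $z$ carries the product topology, and all other coordinates and the actions are discrete.
\end{example}

A play that never reaches $*$ pays $0$. A play that reaches $*$ pays $e^{-\Sigma}$, where $\Sigma$ is the sum of the discount factors before arrival.

\begin{proposition}\label{pro1}
Example~\ref{ex1} has the following properties.

(a) It satisfies Assumptions~\ref{ass1} and~\ref{ass2} with $\omega\equiv1$. It also satisfies the regularity condition, the payoff bound, the drift inequality with $\eta=1$, and the continuity-compactness condition of \cite{Yu2021}.

(b) The value at every state of level $n$ is $\exp(-4^{-n})$, and both players have optimal strategies. In particular, the value at level $0$ is $e^{-1}$.

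(c) For each single state of level $0$, P1 has a stationary strategy that guarantees $e^{-1}$ from that state.
\end{proposition}

\begin{proof}
(a) The state space is Polish, the action sets are finite, $\alpha$ is positive and locally constant, and the sojourn time is constant. Since $|r|\le\alpha\le1$, Remark~\ref{re2}(2) applies.

(b) Let P1 first choose the price $4^{-n}$, and afterwards the price $c'$ named in the last reply. The maturity never changes, so $*$ is reached, and $\Sigma$ telescopes to $4^{-n}$. Conversely, let P2 always name the lowest price of the next level. Then $\alpha\ge4^{-k}-4^{-k-1}$ at level $k$, and $\alpha\ge4^{-k}$ on a move to $*$. Hence $\Sigma\ge4^{-n}$ whenever $*$ is reached.

(c) Let $k$ be the initial maturity, and let P1 always choose the lowest price whose maturity is at most $k$. Along the play, such a price exists and is at most the last named price $c'$. Thus the move to $*$ occurs by epoch $k$, and $\Sigma\le1$.
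\end{proof}

We need the following theorem of \cite{Galvin1973}. Regard the infinite subsets of $\N$ as points of $\{0,1\}^{\N}$. \emph{For every Borel map from these sets to a finite set, and every infinite $J\subseteq\N$, there is an infinite $J'\subseteq J$ such that the map is constant on the infinite subsets of $J'$.}

We now present the main result. The Galvin--Prikry theorem gives lists on which P1 has essentially only $m_n$ prices to choose from. P2 keeps the outstanding price near a number that these prices approximate badly. If P1 chooses a higher price, P2 collects the difference. If P1 chooses a lower price, the maturity moves far into the future.

\begin{thm}\label{thm2}
Suppose that $\sum_n1/m_n=\infty$. In Example~\ref{ex1}, for every strategy $\pi^1$ of width $m$ and every $\varepsilon>0$, there are a state $x$ of level $0$ and a nonrandomized strategy $\pi^2$ such that
$$V(x,\pi^1,\pi^2)\le\varepsilon,\qquad\text{whereas}\qquad V^*(x)=e^{-1}.$$
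\end{thm}

\begin{proof}
Let $\varphi_{n,i}$, $1\le i\le m_n$, be the decision rules in Definition~\ref{def2}(2).

\emph{Step 1: Fixing the medians.}
For an infinite set $S=\{s_1<s_2<\cdots\}\subseteq\N$, define the state $y_n(S):=(n,d,z)$ by
$$d(j4^{-n}):=s_{4^n+1-j}\quad(1\le j\le4^n),\qquad z:=(s_{4^n+1},s_{4^n+2},\dots).$$
Let $\mu_{n,i}(S)$ be the least $c\in C_n$ such that $\varphi_{n,i}(\{a\le c\}|y_n(S))\ge1/2$. It is a median: each of the sets $\{a\le\mu_{n,i}(S)\}$ and $\{a\ge\mu_{n,i}(S)\}$ has probability at least $1/2$.

The map $y_n$ is continuous, so $S\mapsto\{\mu_{n,i}(S):1\le i\le m_n\}$ is Borel, and it has finitely many values. By the Galvin--Prikry theorem, there are infinite sets $J_0\supseteq J_1\supseteq\cdots$ such that the $n$th map has a constant value $M_n$ on the infinite subsets of $J_n$. Here $|M_n|\le m_n$. Choose $k_0<k_1<\cdots$ with $k_p\in J_p$, and call $p$ the \emph{index} of $k_p$.

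Call a state of level $n$ \emph{homogeneous} if it equals $y_n(S)$ for some infinite $S\subseteq\{k_p:p>n\}$. At such a state, every rule $\varphi_{n,i}$ has a median in $M_n$. Moreover, all maturities exceed $n$ because $k_p\ge p$, so no action leads to $*$.

\emph{Step 2: Choosing badly approximated prices.}
For $\theta\in(0,1)$, let
$$g_n(\theta):=\min\{\mu-\theta:\ \mu\in M_n\cup\{1\},\ \mu\ge\theta\}\in[0,1].$$
For $0<\beta<1$, the points of $M_n$ cut $(0,\beta)$ into at most $m_n+1$ intervals. On each of them, $g_n$ is at least the distance to the right endpoint. The Cauchy--Schwarz inequality therefore gives
$$\int_0^\beta g_n(\theta)\,d\theta\ge\frac{\beta^2}{2(m_n+1)}.$$
The sum of the right-hand sides over $n$ diverges. Taking $\beta=4^{-s-1}$, we find for each $s\in\N$ a number $\theta_s\in(0,4^{-s-1})$ and an integer $N_s>s$ such that
\begin{equation}\label{eq:gaps}
\exp\Big(-\frac14\sum_{n=s+1}^{N_s}g_n(\theta_s)\Big)\le\varepsilon\,2^{-s-2}.
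\end{equation}
For $n>s$, put $c_{s,n}:=4^{-n}(\lceil4^n\theta_s\rceil+1)$. Then
\begin{equation}\label{eq:prices}
\theta_s+4^{-n}\le c_{s,n}<\theta_s+2\cdot4^{-n},\qquad c_{s,n+1}<c_{s,n},\qquad c_{s,s+1}=2\cdot4^{-s-1}<4^{-s}.
\end{equation}
In particular, $c_{s,n}\in C_n$.

\emph{Step 3: The initial state and the strategy of P2.}
Choose integers $R_n$ such that
$$R_n>N_n+4^{N_n+1},\qquad R_{n+1}\ge R_n+4^{n+1},\qquad n\ge0.$$
The initial state is $x:=(0,d,z)$ with $d(1):=k_{R_0-1}$ and $z:=(k_{R_0},k_{R_1},\dots)$. Until $*$ is reached, the state at epoch $n$ has level $n$ and third coordinate $(k_{R_n},k_{R_{n+1}},\dots)$.

P2 groups the epochs into \emph{phases}. Epoch $0$ opens a phase. Suppose that epoch $n-1$ belongs to the phase opened at $s$, and that $n\le N_s$. Then epoch $n$ belongs to the same phase if $A_n\ge c_{s,n}$, and it opens a new phase otherwise. The phase opened at $s$ is \emph{complete} if it contains epoch $N_s$. No phase follows a complete one.

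Let epoch $n$ belong to the phase opened at $s$, and let the price $A_n$ have maturity $k_p$. P2 names the price $c':=c_{s,n+1}$, which we write as $j'4^{-n-1}$. If $n<N_s$, P2 posts the list
\begin{equation}\label{eq:list}
d'(j4^{-n-1}):=\begin{cases}k_{R_{n+1}-j},&1\le j<j',\\ k_{p-(j-j')},&j'\le j\le4^{n+1}.\end{cases}
\end{equation}
If $n=N_s$, P2 posts the constant list $k_p$ and afterwards plays any fixed nonrandomized strategy. This prescribes a reply to each price that P1 might choose, so it defines an action of P2.

We check by induction that these replies are admissible, and that at each epoch $n$ belonging to a phase the state is homogeneous and all its maturities have indices less than $R_n$. The initial state has these properties. By \eqref{eq:prices}, $c'<A_n$: we have $A_n\ge4^{-s}$ if $n=s$, and $A_n\ge c_{s,n}$ if $n>s$. Clearly $d'(c')=k_p$.

Now let $n<N_s$. The indices in the first line of \eqref{eq:list} lie in $[R_n,R_{n+1})$, and those in the second line are at most $p<R_n$. Thus the indices decrease strictly in $j$ and are less than $R_{n+1}$. To bound them from below, note that the maturity chosen at the opening epoch $s$ is either the initial one or comes from the first line of \eqref{eq:list}. Its index is therefore at least $R_s-4^s$. Also, every index in \eqref{eq:list} is at least $p-4^{n+1}$. Iterating within the phase, we see that all these indices are at least
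$$R_s-\sum_{i=s}^{n+1}4^i>R_s-4^{N_s+1}>N_s\ge n+1 .$$
Hence $d'$ is well defined and admissible, and the next state is homogeneous. This completes the induction. Only countably many histories can arise from $x$, so the prescription extends to a Borel strategy $\pi^2$.

\emph{Step 4: The payoff.}
Fix $s$. For $s<n\le N_s$, define
$$F_n(c):=\I_{\{c\ge c_{s,n}\}}\,e^{-(c-\theta_s)}\in[0,1].$$
Consider a rule $\varphi_{n,i}$ at a homogeneous state of level $n$, with median $\mu\in M_n$. If $\mu<c_{s,n}$, then $F_n=0$ on $\{c\le\mu\}$. Otherwise $\mu>\theta_s$, and $F_n\le e^{-g_n(\theta_s)}$ on $\{c\ge\mu\}$. In both cases, the mean of $F_n$ is at most
\begin{equation}\label{eq:onestep}
\frac{1+e^{-g_n(\theta_s)}}2\le1-\frac{g_n(\theta_s)}4\le e^{-g_n(\theta_s)/4},
\end{equation}
where we used $e^{-g}\le1-g/2$ for $g\in[0,1]$. The bound passes to convex combinations, and hence to $\pi^1_n(\cdot|h_n)$.

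Let $O_s$ be the event that epoch $s$ opens a phase, and put
$$Y_s:=\I_{O_s}\prod_{n=s+1}^{N_s}F_n(A_n),$$
the product being $0$ as soon as one factor is $0$. If $O_s$ occurs and the factors before the $n$th are positive, then epoch $n-1$ belongs to the phase opened at $s$, so $X_n$ is homogeneous. Conditioning successively and using \eqref{eq:onestep} and \eqref{eq:gaps}, we obtain
$$\E_x^{\pi^1,\pi^2}Y_s\le\varepsilon\,2^{-s-2}.$$

If no phase is complete, then all states are homogeneous, $*$ is never reached, and the play pays $0$. If the phase opened at $s$ is complete, then by \eqref{eq:prices} the play pays at most
$$\exp\Big(-\sum_{n=s+1}^{N_s}(A_n-c_{s,n+1})\Big)\le\exp\Big(\sum_{n\ge1}2\cdot4^{-n-1}\Big)Y_s\le2Y_s .$$
Therefore $V(x,\pi^1,\pi^2)\le\sum_{s\ge0}2\varepsilon\,2^{-s-2}=\varepsilon$.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} together give the threshold.

\begin{cor}\label{cor1}
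For a sequence $m$ of positive integers, the following are equivalent:

(a) $\sum_n1/m_n<\infty$;

(b) in every SMG satisfying Assumptions~\ref{ass1} and~\ref{ass2}, both players have $\varepsilon$-optimal strategies with memory $m$ for every $\varepsilon>0$;

(c) in Example~\ref{ex1}, some strategy of P1 of width $m$ guarantees the same positive amount from all states of level $0$.
\end{cor}

\begin{remark}\label{re3}
The other two conditions that give contraction in \cite{Yu2021} cannot be relaxed either. In both variants below, every play from level $0$ has the same payoff as in Example~\ref{ex1}, so Theorem~\ref{thm2} applies unchanged.

(1) Use the constant discount factor $1$, and let the sojourn time equal the former discount factor. The bound $\alpha_0$ now exists, and the regularity condition fails instead.

(2) Keep unit sojourn times and add $1$ to every discount factor. Replace $*$ by a chain of states $*_n\to*_{n+1}$, where $*_n$ has level $n$, is entered from level $n-1$, and has payoff rate $2e^n/(1+e^{-1})$. The total payoff from $*_n$ is then $e^n$. With $\omega=e^n$ at level $n$, all conditions of \cite{Yu2021} hold except $\eta\gamma<1$. The best constants are $\eta=e$ and $\gamma=e^{-1}$, so $\eta\gamma=1$.
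\end{remark}

By Proposition~\ref{pro1}(c), the initial state in Theorem~\ref{thm2} has to depend on the strategy. This dependence disappears when P2 has countably many actions.

\begin{example}\label{ex2}
Delete from Example~\ref{ex1} the coordinate $z$ and the upper bounds on the maturities. Replace the states of level $0$ by a single state $o$. There P1 has only the price $1$, while P2 chooses any $c'\in C_1$ with $c'<1$ and any list $d':C_1\to\N$. The discount factor is $1-c'$, and the next state is $(1,d')$.
\end{example}

If $1-e^{-\alpha}$ is read as the probability of falling into a losing state before $*$ is reached, this is a countable reachability game of the kind studied by \cite{Kiefer2022}.

\begin{thm}\label{thm3}
(a) Suppose that $X,A,B$ are countable, $r\ge0$, and Assumption~\ref{ass1} holds. If $\sum_n1/m_n<\infty$, then for every $\varepsilon>0$ some strategy of P1 with memory $m$ guarantees $\underline V(x)-\varepsilon\omega(x)$ from every state $x$.

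(b) Example~\ref{ex2} is such a game, and $V^*(o)=e^{-1}$. If $\sum_n1/m_n=\infty$, then $\inf_{\pi^2}V(o,\pi^1,\pi^2)=0$ for every strategy $\pi^1$ of width $m$.
\end{thm}

\begin{proof}
(a) We use the familiar transfinite iteration for positive games; see, for instance, \cite{Flesch2020}. Put $u_0:=0$, $u_{\xi+1}:=Tu_\xi$, and $u_\xi:=\sup_{\zeta<\xi}u_\zeta$ at limit ordinals. By induction, $u_\xi\le Tu_\xi$ and the family increases. Since $X$ is countable, it reaches a fixed point $W\ge0$ at a countable ordinal. Up to that ordinal it is a scale, where $\xi'$ is the predecessor of $\xi$ if there is one and $\xi'=\xi$ otherwise.

By Lemma~\ref{lem4}, it remains to show that $\underline V\le\omega W$. Given $\pi^1$ and $\delta>0$, let P2 choose after $h_n$ the first action $b$, in a fixed enumeration, such that
$$G\big(W,x_n,\pi^1_n(\cdot|h_n),b\big)\le W(x_n)+\delta2^{-n-1}.$$
Such an action exists because $TW=W$. Summing these inequalities and using $W\ge0$ and Lemma~\ref{lem1}, we get $V(x,\pi^1,\pi^2)\le(W(x)+\delta)\omega(x)$.

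(b) The value is computed as in Proposition~\ref{pro1}(b). In the proof of Theorem~\ref{thm2}, delete the last coordinate of $y_n(S)$, put $y_0(S):=o$, and let P2 act at $o$ as if the maturity there were $k_{R_0-1}$. The four steps then give, for each $\varepsilon>0$, a strategy $\pi^2$ with $V(o,\pi^1,\pi^2)\le\varepsilon$.
\end{proof}

Finally, we show that large action sets are not needed to defeat bounded memory.

\begin{cor}\label{cor2}
There is an SMG with a Polish state space, at most two actions per player at each state, deterministic transitions, unit sojourn times and $0\le r\le\alpha\le1$, and a set $X_0$ of states on which $V^*\ge e^{-2}$, with the following property. If $m$ is bounded, then every strategy $\pi^1$ with memory $m$ satisfies
$$\inf_{x\in X_0}\ \inf_{\pi^2\in\Pi_2}V(x,\pi^1,\pi^2)=0 .$$
\end{cor}

\begin{proof}
Put $\tau(n,k):=16^n(k+1)$. Replace each state $(n,d,z)$ of Example~\ref{ex1} by a block of $\tau(n+1,z_1)-\tau(n,z_0)$ epochs. In the first $2n$ epochs, P1 spells a price in binary while P2 is passive. In the remaining epochs, P2 spells a reply while P1 is passive. The intermediate states record the bits spelled so far. There are at most $4^{n+1}(z_1+1)^{4^{n+1}}$ replies, and the number of bits available to P2 is at least
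$$15\cdot16^n(z_1+1)-2n\ge2n+2+4^{n+1}z_1 .$$
We can therefore fix a map from these bit strings onto the replies, depending only on $n,d,z_0,z_1$ and the price. The last epoch of the block carries the discount factor and the transition of Example~\ref{ex1}.

Precede each block of level $0$ by a chain of $\tau(0,z_0)$ states without choices, and let $X_0$ consist of the first states of these chains. From $X_0$, the block of $(n,d,z)$ starts exactly at epoch $\tau(n,z_0)$. Thus every state other than $*$ determines the epoch $t$ at which it is visited. Give all moves not yet specified the discount factor $2^{-t-1}$, and keep $r=0$ outside $*$. The payoff of each play is multiplied by a factor in $[e^{-1},1]$, so $V^*\ge e^{-2}$ on $X_0$.

Let $\pi^1$ have at most $\bar m$ memory states at each epoch. If its memory is $i$ at the start of the block of $x=(n,d,z)$, then the law of the price it spells is a Borel function $\varphi_{n,i}(\cdot|x)$. Indeed, the starting epoch is determined by $x$, and P2 is passive while the price is spelled. Hence, given the past, the law of the price is a convex combination of $\varphi_{n,1}(\cdot|x),\dots,\varphi_{n,\bar m}(\cdot|x)$. This is the only property of $\pi^1$ used in the proof of Theorem~\ref{thm2}, which now applies with $m_n\equiv\bar m$.
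\end{proof}

\section{Conclusion}\label{sec6}

In this paper, we have studied zero-sum SMGs whose state-action-dependent discount factors need not have a positive lower bound. Under a weight condition and a continuity-compactness condition, $m_n$ memory states at epoch $n$ suffice for $\varepsilon$-optimal Borel play in all such games exactly when $\sum_n1/m_n$ converges. The upper bound comes from rounding a promised payoff, and one game with finite action sets gives the lower bound for all divergent sequences at once. The stationarity theorem of \cite{Yu2021} therefore does not survive the removal of the bound $\alpha_0$, even if one accepts approximate optimality and order $n\log n$ memory states.

Some questions remain open. When the number of actions is bounded, we have shown that bounded memory fails and that \eqref{eq:threshold} suffices, but we have not located the threshold between these two conditions. Our examples need two players, so the threshold for semi-Markov decision processes may be lower. Finally, Theorem~\ref{thm2} uses the Borel measurability of the decision rules, and it makes no claim about universally measurable rules.

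\end{document}
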